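# A Short Proof of the Lyapunov Error Bound for $L_1$-Regularized Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor, Geer and Piekut (2014) bounded the error of $L_1$-Regularized Approximate Linear Programming (RALP) in terms of the state-relevance weights, a Lyapunov function and the quality of the sample. We give a short, self-contained proof of their bound. The usual sequence of Bellman residual estimates is replaced by one observation: every function in a certain band above the optimal value function satisfies all Bellman constraints. The proof also halves the sampling term. The printed statement differs in three details from the one its original proof addresses. We prove the latter, and show by counterexample that each of the three corrections is necessary.

## 1. Introduction

RALP (Petrik et al., 2010) approximates the optimal value function of a Markov decision process by solving a linear program with sampled constraints and an $L_1$ budget on the feature weights. Its objective averages the approximation against a distribution $\rho$ chosen by the user. Theorem 1 of Taylor et al. (2014) explains how this choice and the sample affect the error.

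The proof of that theorem rests on two lemmas, which in turn rest on six more. Much of the work goes into checking that one particular weight vector is feasible.

In Section 4 we prove the theorem by a shorter route. A single two-sided inequality shows both that this vector is feasible and that it is close to the optimal value function. Missing constraints are handled by subtracting a constant from the reward of every unsampled state-action pair. The complete proofs of these two steps take a few lines each and appear in Appendices A and B.

Read literally, the printed theorem is false. Section 4 identifies three definitions that must be read as the original proof uses them, and Section 5 gives a counterexample to each literal reading on at most four states.

## 2. Notation and Problem Statement

An MDP has a measurable, possibly infinite state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, a reward $R(s,a)$ and a discount $\gamma\in[0,1)$. Write

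$$P_aV(s)=\int V(s')\,P(ds'\mid s,a),\qquad T_aV=R(\cdot,a)+\gamma P_aV .$$

The optimal value function $V^*$ is the bounded solution of $V^*=\max_aT_aV^*$. All functions are bounded and measurable, and inequalities between them are pointwise. For a finite sample, boundedness of the rewards and features already follows from Assumption 1 below.

Approximations have the form $\Phi w=w_0+\sum_{j=1}^n w_j\phi_j$. Put

$$\|w\|_{-1}=\sum_{j\ge1}|w_j|,\qquad \mathcal W=\{w:\|w\|_{-1}\le\psi\}.$$

For a probability distribution $\rho$, let $\rho^Tf=\int f\,d\rho$ and $\|f\|_{1,\rho}=\rho^T|f|$. For $L\ge0$, let $\|f\|_{\infty,1/L}$ be the least $e\ge0$ with $|f|\le eL$, or $\infty$ if there is none.

We need two standard facts. Since $P_a$ is linear and preserves order,

$$U\le V+f\quad\Longrightarrow\quad T_aU\le T_aV+\gamma P_af. \tag{1}$$

Also, for any constant $c$,

$$T_aV\le V+c\ \text{ for all }a\quad\Longrightarrow\quad V^*\le V+\frac{c}{1-\gamma}. \tag{2}$$

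To see (2), let $d=\sup(V^*-V)$. By (1), $V^*=\max_aT_aV^*\le V+c+\gamma d$, so $d\le c+\gamma d$.

## 3. Previous Work

Approximate linear programming goes back to Schweitzer and Seidmann (1985), and Petrik et al. (2010) added the $L_1$ budget. For a measurable set $\Sigma$ of sampled state-action pairs, the *sampled RALP* is

$$\min_{w\in\mathcal W}\ \rho^T\Phi w\qquad\text{subject to}\qquad T_a\Phi w(s)\le\Phi w(s)\quad\text{for all }(s,a)\in\Sigma .$$

The *full RALP* is the case $\Sigma=\mathcal S\times\mathcal A$. Sampled constraints are evaluated exactly, as they are in the noise-free setting of Taylor et al.

The Lyapunov bound for the full, unregularized program is due to de Farias and Van Roy (2003). They obtain a feasible point by shifting a best approximation along a Lyapunov function, and we use the same point. Their argument, which Taylor et al. adapt, makes three separate estimates:

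1. It bounds the Bellman residual of the best approximation.
2. It bounds the effect of the shift on the Bellman operator, and checks that the shift absorbs the residual.
3. It bounds the distance from the shifted point to $V^*$ in weighted norms.

Beuchat et al. (2016) follow this plan in continuous spaces. The shortest earlier route we know keeps all three estimates, using the compact form of the first found in Desai et al. (2009, equation (16)). Lakshminarayanan et al. (2017) prove a Lyapunov bound for relaxed programs, with a different constant and a different relaxation term.

For sampled constraints, Petrik et al. (2010, Proposition 7) showed that the $L_1$ budget limits the violation of the omitted constraints. Their Theorem 8 deduces an error bound without a Lyapunov function. Taylor et al. introduced the idea of absorbing the violations into the reward of a second MDP. We use both ideas and prove what we need of them.

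## 4. The Error Bound

We first state the hypotheses on the Lyapunov function.

**Definition 1.** A function $L=\Phi w_L\ge0$ is a *Lyapunov function* with factor $\beta<1$ if $\gamma P_aL\le\beta L$ for every action $a$.

**Definition 2.** Given an MDP with optimal value function $V^*$, let

$$e=\min_{w\in\mathcal W}\|V^*-\Phi w\|_{\infty,1/L}.$$

The Lyapunov function $L$ is *admissible* for this MDP if $e<\infty$ and, for some minimizer $w^*$,

$$\bar w=w^*+\frac{1+\beta}{1-\beta}\,e\,w_L\in\mathcal W .$$

The constant function $L=1$ is always admissible, with $\beta=\gamma$, because $w_0$ is not penalized.

**Lemma 1.** *Let $L$ be admissible and put $t=2e/(1-\beta)$. Then $\bar w$ is feasible for the full RALP, and $\Phi\bar w\le V^*+tL$. Every solution $\tilde w$ of the full RALP satisfies*

$$\|V^*-\Phi\tilde w\|_{1,\rho}\le t\,\rho^TL .$$

The idea is that $T_a$ sends every function below $V^*+tL$ to one below $V^*+\beta tL$. Any function between these two therefore satisfies all Bellman constraints. Appendix A gives the proof.

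For an incomplete sample we use the assumption of Taylor et al., including the feature normalization from their Appendix B. Let $p(\cdot\mid s,a)$ be the transition density with respect to a reference measure $\nu$, such as counting or Lebesgue measure.

**Assumption 1.** The features satisfy $\int|\phi_j|\,d\nu\le1$ for $j\ge1$. For every pair $(s,a)$ there is a pair $(x,a)\in\Sigma$ such that, for all $j$ and $s'$,

$$|\phi_j(s)-\phi_j(x)|\le\delta_\phi,\qquad |R(s,a)-R(x,a)|\le\delta_R,\qquad |p(s'\mid s,a)-p(s'\mid x,a)|\le\delta_P .$$

Set $\epsilon_p=\delta_\phi\psi+\delta_R+\delta_P\psi$. From now on, $R_i$ and $V_i^*$ denote the reward and optimal value function of an MDP $M_i$.

**Lemma 2.** *Let $M_1$ and $\Sigma$ satisfy Assumption 1. Form $M_2$ by subtracting $\epsilon_p$ from the reward of every pair outside $\Sigma$. Then the sampled RALP of $M_1$ and the full RALP of $M_2$ have the same feasible set, and*

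$$0\le V_1^*-V_2^*\le\frac{\epsilon_p}{1-\gamma}.$$

The proof is in Appendix B.

Taylor et al. specify their second MDP only through its properties, so we cover every MDP that has them. Given a solution $\tilde w$ of the sampled RALP of $M_1$, call $M_2$ a *companion* if:

- it differs from $M_1$ only in its reward;
- $\tilde w$ solves its full RALP;
- $\|V_1^*-V_2^*\|_\infty\le2\epsilon_p/(1-\gamma)$.

**Theorem 1.** *Let $M_1$ and $\Sigma$ satisfy Assumption 1, and let $\tilde w$ solve the sampled RALP. Then a companion exists. For every companion $M_2$ and every Lyapunov function $L=\Phi w_L$ admissible for $M_2$,*

$$\|V_1^*-\Phi\tilde w\|_{1,\rho}\le\frac{2\rho^T\Phi w_L}{1-\beta}\,\min_{w\in\mathcal W}\|V_2^*-\Phi w\|_{\infty,1/L}+\frac{2\epsilon_p}{1-\gamma}. \tag{3}$$

*For the companion constructed in Lemma 2, the last term can be replaced by $\epsilon_p/(1-\gamma)$.*

**Proof.** The two programs in Lemma 2 have the same objective and feasible set, so that lemma supplies a companion. For any companion,

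$$\|V_1^*-\Phi\tilde w\|_{1,\rho}\le\|V_2^*-\Phi\tilde w\|_{1,\rho}+\|V_1^*-V_2^*\|_\infty .$$

Lemma 1, applied to $M_2$, bounds the first term. The second is at most $2\epsilon_p/(1-\gamma)$ by definition, and at most half of that for the MDP of Lemma 2. ∎

### 4.1. Discussion

**Relation to the printed statement.** Inequality (3) is exactly the bound of Taylor et al. In three places we have followed their proof rather than their printed definitions.

1. They let the Lyapunov inequality fail on an exceptional set $\mathcal B$. Their feasibility argument needs it at every state, as in Definition 1.
2. They define $w^*$ through the unweighted maximum norm. Their proof treats the weighted error of $w^*$ as the weighted minimum, as in Definition 2.
3. They write rewards as functions of the state alone. Their construction of $M_2$ chooses a reward correction for each state-action pair, so its reward may depend on the action.

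**Where the simplification comes from.** The band between $V^*+\beta tL$ and $V^*+tL$ has width $(1-\beta)tL$. The best approximation lies in a band of width $2eL$ about $V^*$. Equating the widths gives $t=2e/(1-\beta)$, and translating one band onto the other gives $\bar w$.

This replaces all three estimates of Section 3. The Bellman operator is never applied to $\Phi w^*$, so there is no residual to bound or absorb. No weighted contraction inequality is needed, and we never divide by $L$.

Two extensions follow quickly, although Theorem 1 needs neither.

**A bound without $M_2$.** *If $L$ is admissible for $M_1$, then (3) holds with $V_1^*$ in place of $V_2^*$.*

Put $\eta=\epsilon_p/(1-\gamma)$. Lemma 2 and (2) give $\Phi\tilde w\ge V_1^*-\eta$, and hence $|\Phi\tilde w-V_1^*|\le\Phi\tilde w-V_1^*+2\eta$. Take $\bar w$ and $t$ from Lemma 1 applied to $M_1$. Since $\bar w$ satisfies the sampled constraints,

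$$\|V_1^*-\Phi\tilde w\|_{1,\rho}\le\rho^T(\Phi\bar w-V_1^*)+2\eta\le t\,\rho^TL+2\eta .$$

This way of removing the absolute value appears in Desai et al. (2009, proof of Theorem 1). For $L=1$, the result has the form of the sampled bound of Petrik et al. (2010, Theorem 8) with an exact objective.

**Exceptional sets.** A function that obeys the Lyapunov inequality only outside $\mathcal B$ satisfies $\gamma P_aL\le\beta L+\kappa$ everywhere, for some constant $\kappa\ge0$. This is a familiar form of drift condition (Meyn and Tweedie, 1993). *Under this weaker hypothesis, Theorem 1 holds with $\rho^TL+\kappa/(1-\gamma)$ in place of $\rho^TL$.*

Indeed, add $h=t\kappa/(1-\gamma)$ to the unpenalized coordinate of $\bar w$. By (1) and inequality (4) of Appendix A,

$$T_a(\Phi\bar w+h)\le V^*+\beta tL+t\kappa+\gamma h\le\Phi\bar w+h .$$

The new point is feasible and its objective is larger by $h$. The rest of the proof is unchanged.

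## 5. Counterexamples

We now show that none of the three corrections can be omitted. All examples are deterministic and have $\delta_\phi=\delta_P=0$. To meet the normalization in Assumption 1, divide the nonconstant features by a large constant and multiply $\psi$ by it. This changes neither side of (3).

In the first two examples there is one action, and every listed state is sampled. Thus $\epsilon_p=0$, and $V_2^*=V_1^*$ for every companion. For a strictly incomplete sample, add an unsampled state with the same features, reward and successor as the last listed state.

### 5.1. Allowing an Exceptional Set

Take three states and $\gamma=1/2$. State 1 leads to state 2, and states 2 and 3 are absorbing. With $R=(0,0,1)$ we have $V^*=(0,0,2)$. Let $\phi_1=L=(1,8,8)$ and $\psi=1$, and concentrate $\rho$ on state 1. The Lyapunov inequality holds with $\beta=1/2$ outside $\mathcal B=\{1\}$.

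Every approximation takes equal values at states 2 and 3. Hence $\Phi w^*=(L-1)/7=(0,1,1)$ is a best approximation in both the weighted and the unweighted norm, and $e=1/8$. Moreover, $\|\bar w\|_{-1}=1/7+3/8\le\psi$. The right side of (3) equals $1/2$.

Feasibility, however, forces $\Phi w(2)=\Phi w(3)\ge2$, and therefore $\Phi w(1)\ge1$. The left side of (3) is at least $1$.

### 5.2. Using the Unweighted Minimizer

Take four absorbing states with $\gamma=1/5$ and $R=(4,-4,4,-4)$, so that $V^*=(5,-5,5,-5)$. Concentrate $\rho$ on state 2, and let

$$\phi_1=(1,-1,-1,1),\qquad\phi_2=(0,0,15,15),\qquad\psi=4 .$$

Then $L=1+\frac8{15}\phi_2=(1,1,9,9)$ satisfies Definition 1 with $\beta=1/5$.

The vectors $1,\phi_1,\phi_2$ are linearly independent and orthogonal to $V^*$. Every $w\ne0$ therefore has Euclidean error above $10$, and so maximum error above $5$. Thus $w=0$ is the unique unweighted minimizer. Its weighted error is $5$, and its shift $\frac{15}{2}w_L$ has $\|\cdot\|_{-1}$ equal to $4$. The printed hypothesis holds.

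Since $|4\phi_1-V^*|=L$, the right side of (3) is at most $5/2$. For feasible $w$, the error at state 2 is $z=w_0-w_1+5$. The constraints at states 1 and 3 give $z\ge10-2w_1$ and $z\ge10-15w_2$. Adding 15 times the first to twice the second yields

$$17z\ge170-30(w_1+w_2)\ge50 .$$

The left side of (3) is therefore at least $50/17>5/2$.

### 5.3. Requiring Action-Independent Rewards

Take four states and $\gamma=1/2$. From states 1 and 2, action $a$ leads to state 3 and action $b$ leads to state 4. States 3 and 4 are absorbing. Concentrate $\rho$ on state 1, and let

$$R_1=(1,0,-3,-3),\qquad\phi_1=(0,0,1,-1),\qquad\psi=1 .$$

Sample every pair except $(1,b)$ and $(2,a)$, so that $\epsilon_p=\delta_R=1$.

The sampled RALP minimizes $w_0$ subject to $w_0\ge2+w_1$, $w_0\ge-w_1$, $w_0\pm w_1\ge-6$ and $|w_1|\le1$. Its unique solution is $\tilde w=(1,-1)$, with $\Phi\tilde w=(1,1,0,2)$.

Suppose a companion had a reward $R_2(s)$ independent of the action. Feasibility of $\tilde w$ for action $b$ gives $R_2(s)\le0$ at states 1 and 2. At states 3 and 4,

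$$2R_2(s)=V_2^*(s)\le V_1^*(s)+4=-2 .$$

So $R_2\le0$ everywhere, and $w=0$ is feasible with a smaller objective than $\tilde w$. Hence no such companion exists.

## 6. Conclusion

The RALP error bound follows from two elementary facts. A band above $V^*$ consists of functions that satisfy every Bellman constraint, and lowering the unsampled rewards by $\epsilon_p$ makes the missing constraints redundant. These give the inequality of Taylor et al. under the hypotheses their proof uses, together with an explicit second MDP for which the sampling term is halved.

## Appendix A. Proof of Lemma 1

The coefficient of $w_L$ in $\bar w$ is $\frac{1+\beta}{1-\beta}e=\beta t+e=t-e$. Adding this multiple of $L$ to $V^*-eL\le\Phi w^*\le V^*+eL$ gives

$$V^*+\beta tL\ \le\ \Phi\bar w\ \le\ V^*+tL. \tag{4}$$

By (1), Definition 1 and (4), every action $a$ satisfies

$$T_a\Phi\bar w\ \le\ T_aV^*+t\gamma P_aL\ \le\ V^*+\beta tL\ \le\ \Phi\bar w .$$

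Since $\bar w\in\mathcal W$, it is feasible. A solution $\tilde w$ satisfies $\Phi\tilde w\ge V^*$ by (2) with $c=0$. Its optimality and (4) now give

$$\|V^*-\Phi\tilde w\|_{1,\rho}=\rho^T(\Phi\tilde w-V^*)\le\rho^T(\Phi\bar w-V^*)\le t\,\rho^TL. \qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Let $T_a^i$ be the Bellman operators of $M_i$. For $w\in\mathcal W$, the slack in the constraint of $M_1$ at $(s,a)$ is

$$g(s,a)=\Phi w(s)-T_a^1\Phi w(s)=(1-\gamma)w_0-R_1(s,a)+\sum_{j\ge1}w_j\bigl(\phi_j(s)-\gamma P_a\phi_j(s)\bigr).$$

Choose $(x,a)\in\Sigma$ as in Assumption 1. Then $|P_a\phi_j(s)-P_a\phi_j(x)|\le\delta_P\int|\phi_j|\,d\nu\le\delta_P$, so

$$|g(s,a)-g(x,a)|\le\delta_R+\psi(\delta_\phi+\gamma\delta_P)\le\epsilon_p .$$

The full RALP of $M_2$ requires $g\ge0$ on $\Sigma$ and $g\ge-\epsilon_p$ elsewhere. The first requirement implies the second, so the two feasible sets coincide.

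Finally, $R_2\le R_1\le R_2+\epsilon_p$ gives $T_a^2V_1^*\le V_1^*$ and $T_a^1V_2^*\le V_2^*+\epsilon_p$. Applying (2) in $M_2$ and in $M_1$, respectively, yields

$$V_2^*\le V_1^*\le V_2^*+\frac{\epsilon_p}{1-\gamma}. \qquad\blacksquare$$
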